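\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\LAD}{\hat\rho_{\rm LAD}}
\newcommand{\OLS}{\hat\rho_{\rm OLS}}
\newcommand{\sgn}{{\rm sign}}

\begin{document}

\begin{abstract}
We study the least absolute deviation estimator of the root $1+\gamma/n$ of an AR(1) process started at zero. The noise is i.i.d.\ with zero mean, zero median, finite variance and a density that is positive and continuous at zero. Ma, Sang and Yang (2023) found the limit law of the error. We give an explicit correction that lowers the second moment of this law at every real $\gamma$. We then prove lower bounds that hold for all estimators under Laplace noise, and for corrections by a functional of the rescaled path under other noise. In these classes our gain is the largest that can be sustained as $\gamma\to-\infty$, and the limit law cannot be made more concentrated for all $\gamma$. If the squared error is weighted by a regular function $w$ of the normalized sum of squares, a uniform improvement in these classes exists exactly when $\int_0^1{\rm d}u/w(u)$ or $\int_1^\infty u\,{\rm d}u/w(u)$ is finite. Thus none exists for the $t$-type statistic. Parallel results hold for least squares.
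\end{abstract}

\title[Improving LAD estimation for AR(1) processes]{Improving least absolute deviation estimation for local-to-unity AR(1) processes: an explicit correction and an integral test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

\noindent Let the observations come from the autoregression
\[
y_i=\rho_ny_{i-1}+\epsilon_i,\quad 1\le i\le n,\qquad \rho_n=1+\gamma/n,
\]
with $y_0=0$ and independent and identically distributed (i.i.d.) noise. Chan and Wei (1987) and Phillips (1987) obtained the limit law of the ordinary least squares (OLS) estimator in this model. The least absolute deviation (LAD) estimator was treated by Herce (1996) for $\gamma=0$ and by Ma, Sang and Yang (2023) for $\gamma\ne0$. Their Theorem 2.3 gives two limits,
\[
n(\LAD-\rho_n)\to_d\mathscr D(\gamma),\qquad
\Big(\sum_{i=1}^ny_{i-1}^2\Big)^{1/2}(\LAD-\rho_n)\to_d\mathscr L(\gamma).
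\]
A constant estimator beats these laws at a single value of $\gamma$. We ask whether one estimator can beat them at all real $\gamma$ simultaneously.

Two lines of earlier work, mostly on least squares and maximum likelihood, bear on this question. The first removes the mean or median bias of the estimator; see White (1961), Andrews (1993), Roy and Fuller (2001), Phillips (2012) and Andrews, Li and Zheng (2026). The second seeks optimality in locally asymptotically quadratic experiments, of which the unit root model is the main example (Jeganathan, 1995). Greenwood and Wefelmeyer (1993) proved a minimax lower bound under random normalization. Gushchin (1995) and Crump (2008) obtained optimality within restricted classes of estimators. Ploberger and Phillips (2012) adapted the H\'ajek--Le Cam theory to obtain an optimality property of maximum likelihood for certain bowl-shaped losses. To our knowledge, neither line has produced an estimator proved to have smaller limiting mean squared error at every real $\gamma$, or has determined the losses for which a uniform improvement exists.

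This article does both, the latter for weighted squared errors. We assume that the noise has zero mean, zero median, finite variance and a density that is positive and continuous at zero. Adding one explicit term to $\LAD$ then lowers the second moment of $\mathscr D(\gamma)$ for every $\gamma$. Our lower bounds cover all estimators when the noise is Laplace, in which case LAD is maximum likelihood. For other noise they cover corrections of LAD by a functional of the rescaled path. Within these classes our gain is optimal as $\gamma\to-\infty$, the improvement cannot be strengthened to stochastic domination, and the second moment of $\mathscr L(\gamma)$ admits no uniform improvement. The last fact is a boundary case of a necessary and sufficient integral test. As a by-product, the maximum likelihood estimator of the real drift parameter of an Ornstein--Uhlenbeck process, started at zero and observed on $[0,1]$, is inadmissible under squared error.

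Integral tests for admissibility go back to Karlin (1958) for one-parameter exponential families and to Brown (1971) for normal means. The test closest in form to ours is that of Ghosh and Sinha (1981) for second order admissibility in regular models. Berger (1980) showed that weighting the loss can change the dimension at which inadmissibility begins. These results do not cover the present limit experiment, which is a curved exponential family with random information.

Section \ref{s2} states the theorems and Section \ref{s3} discusses their scope. Section \ref{s4} proves them from four lemmas, which are established in the Appendix.

We write $\to_d$ and $\to_p$ for convergence in distribution and in probability, and $a\wedge b=\min(a,b)$. The letter $C$ denotes a positive finite constant that may change from line to line and never depends on $\gamma$.

\section{Main results}\label{s2}

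The model is
\begin{equation}\label{model}
y_i=\rho_ny_{i-1}+\epsilon_i,\quad1\le i\le n,\qquad y_0=0,\qquad\rho_n=1+\gamma/n,
\end{equation}
where $\gamma\in\R$ is unknown. Its law is denoted by $\PP_{n,\gamma}$. We assume:
\begin{itemize}
\item[(i).] the $\epsilon_i$ are i.i.d., $\E\epsilon_1=0$ and $\E\epsilon_1^2=\sigma^2\in(0,\infty)$;
\item[(ii).] the median of $\epsilon_1$ is zero, and $\epsilon_1$ has a density $f$ that is continuous and positive at $0$.
\end{itemize}
These noise conditions are weaker than those of Ma {\it et al.} (2023), and they allow the Laplace density. Let $\LAD$ be a measurable minimizer of $\sum_{i=1}^n|y_i-\rho y_{i-1}|$, and put
\[
Y_n(t)=\frac{y_{[nt]}}{\sigma\sqrt n},\qquad I_n=\int_0^1Y_n^2(t)\dd t=\frac1{\sigma^2n^2}\sum_{i=1}^ny_{i-1}^2 .
\]
Let $W$ be a standard Brownian motion and $Z$ an independent standard normal variable. Define
\[
J(t)=\int_0^te^{\gamma(t-s)}\dd W(s),\qquad I=\int_0^1J^2(t)\dd t,\qquad M=\int_0^1J(t)\dd W(t),
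\]
and write $\E_\gamma$ for expectations of these quantities. By Lemma \ref{limit}, the laws of Ma {\it et al.} (2023) are those of $\mathscr L(\gamma)=\sigma\sqrt I\,\mathscr D(\gamma)$ and
\begin{equation}\label{D}
\mathscr D(\gamma)=c\,\frac MI+d\,\frac Z{\sqrt I},\qquad
c=\frac{\E|\epsilon_1|}{2f(0)\sigma^2},\quad d=\frac{\sqrt{\sigma^2-(\E|\epsilon_1|)^2}}{2f(0)\sigma^2}.
\end{equation}

For a positive continuous weight $w$ on $(0,\infty)$, the asymptotic risk of a sequence of estimators $T=(T_n)$ is
\[
R_w(T,\gamma)=\lim_{B\to\infty}\limsup_{n\to\infty}\E_{n,\gamma}\big[B\wedge w(I_n)\,n^2(T_n-\rho_n)^2\big].
\]
For the LAD estimator, $w\equiv1$ gives $\E\mathscr D^2(\gamma)$ and $w(u)=u$ gives $\sigma^{-2}\E\mathscr L^2(\gamma)$.

We call $T$ a \emph{path correction} if, under every $\PP_{n,\gamma}$,
\[
n(T_n-\LAD)=G(Y_n)+o_p(1),
\]
where $G$ is a Borel function on $D[0,1]$ that does not depend on $\gamma$ and is continuous at Wiener almost every path. For example, the correction may be any continuous function of $I_n$, $Y_n(1)$ and $n(\OLS-1)$. We call $T$ a \emph{competitor} if it is a path correction, or if $f$ is a Laplace density and $T$ is an arbitrary sequence of estimators. Competitors may use knowledge of $f$.

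\subsection{The normalization $n$}

Our first theorem is the construction, and the second shows how far it can be pushed.

\begin{theorem}[A uniform improvement]\label{T1}
For model (\ref{model}), assume (i) and (ii). Let $\hat c_n\to_pc$ and $\hat\sigma_n^2\to_p\sigma^2$ under every $\PP_{n,\gamma}$, and set
\[
\tilde\rho_n=\LAD+\frac{2\hat c_n}n\exp\Big(-\frac2{n^2\hat\sigma_n^2}\sum_{i=1}^ny_{i-1}^2\Big).
\]
Then $R_1(\LAD,\gamma)-R_1(\tilde\rho,\gamma)=c^2\Delta(\gamma)$, where $\Delta$ does not depend on $f$ and
\[
\Delta(\gamma)>0\ \text{ for every }\gamma\in\R,\qquad\Delta(0)>4.8,\qquad\lim_{\gamma\to-\infty}\Delta(\gamma)=4 .
\]
\end{theorem}

\begin{theorem}[Limits of the improvement]\label{T2}
For model (\ref{model}), assume (i) and (ii), and let $T$ be a competitor.
\begin{itemize}
\item[(1).] We have $\liminf_{\gamma\to-\infty}\{R_1(\LAD,\gamma)-R_1(T,\gamma)\}\le4c^2$.
\item[(2).] Suppose that, for all $t>0$ and $\gamma\in\R$,
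\[
\limsup_{n\to\infty}\PP_{n,\gamma}(n|T_n-\rho_n|>t)\le\PP(|\mathscr D(\gamma)|>t).
\]
Then $n(T_n-\LAD)\to_p0$ under every $\PP_{n,\gamma}$.
\end{itemize}
\end{theorem}

\begin{remark}
The estimator $\tilde\rho_n$ requires no knowledge of $f$. The differences $e_i=y_i-y_{i-1}$ satisfy $\max_i|e_i-\epsilon_i|=O_p(n^{-1/2})$. Hence $n^{-1}\sum e_i^2$, $n^{-1}\sum|e_i|$ and $n^{-3/4}\#\{i:|e_i|\le n^{-1/4}\}$ are consistent for $\sigma^2$, $\E|\epsilon_1|$ and $2f(0)$. One has $c=1$ for normal noise and $c=1/2$ for Laplace noise.
\end{remark}

\begin{remark}
For small $I_n$ the added term is close to $2c/n$, the analogue of the classical correction for the OLS bias $-2\rho/n$ (White, 1961). The exponential factor switches it off on explosive paths. Since $R_1(\LAD,\gamma)\ge d^2/\E_\gamma I\ge2d^2|\gamma|$ for $\gamma<0$, part (1) of Theorem \ref{T2} also shows that no competitor saves a fixed fraction of the risk at every $\gamma$. Part (2) excludes stochastic domination in the sense of Hwang (1985).
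\end{remark}

\subsection{Random normalizations}

Call a positive continuous function $F$ on $(0,\infty)$ \emph{moderate} if, for some $K,k\ge1$,
\[
F(v)\le KF(u)\max(v/u,u/v)^k\qquad\text{for all }u,v>0 .
\]
We consider weights satisfying:
\begin{itemize}
\item[(iii).] $w$ is moderate, and $w(u)/u^2$ is monotone on some half-line $[u_0,\infty)$.
\end{itemize}

\begin{theorem}[The integral test]\label{T3}
For model (\ref{model}), assume (i)--(iii), and consider the condition
\begin{equation}\label{test}
\int_0^1\frac{{\rm d}u}{w(u)}=\infty\qquad\text{and}\qquad\int_1^\infty\frac{u\dd u}{w(u)}=\infty .
\end{equation}
\begin{itemize}
\item[(1).] If (\ref{test}) holds and a competitor $T$ satisfies $R_w(T,\gamma)\le R_w(\LAD,\gamma)$ for all $\gamma\in\R$, then $n(T_n-\LAD)\to_p0$ under every $\PP_{n,\gamma}$.
\item[(2).] If (\ref{test}) fails, some path correction $T$ satisfies $R_w(T,\gamma)<R_w(\LAD,\gamma)$ for all $\gamma\in\R$.
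\end{itemize}
\end{theorem}

\begin{remark}
For $w(u)=u^a$, LAD is thus asymptotically admissible among competitors exactly when $1\le a\le2$. The $t$-type statistic has $a=1$ and lies on the boundary. Indeed, $w(u)=u\log^b(e+1/u)$ with $b>1$ already permits a uniform improvement. The first integral in (\ref{test}) comes from $\gamma\to-\infty$ and the second from $\gamma\to\infty$. The two directions give different thresholds, although $\mathscr L(\gamma)$ has the same normal limit in both (Ma {\it et al.}, 2023, Theorem 2.4).
\end{remark}

\begin{remark}
Some restriction on competitors is needed for general $f$. If $f$ is known and differentiable at zero, a better score function improves LAD under every moderate weight; see Proposition A.2. That is the familiar inefficiency of the sign score. Theorem \ref{T1} has a different cause, since it also applies when LAD is maximum likelihood.
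\end{remark}

The same arguments apply to least squares, and they are exact in continuous time.

\begin{theorem}\label{T4}
Theorems \ref{T1}--\ref{T3} remain true without (ii) if $\LAD$ is replaced by $\OLS$, the constants by $c=\hat c_n=1$ and $d=0$, and the Laplace density by the normal density.

Moreover, let $J$ be observed on $[0,1]$ with $\gamma\in\R$ unknown, and let $\hat\gamma=I^{-1}\int_0^1J\dd J$. Then $\hat\gamma+2e^{-2I}$ has strictly smaller mean squared error than $\hat\gamma$ at every $\gamma$. Under (iii), $\hat\gamma$ is admissible for the loss $w(I)(\,\cdot\,-\gamma)^2$ if and only if (\ref{test}) holds.
\end{theorem}

\begin{remark}
At $\gamma=0$ the limiting mean squared error of OLS is about $13.3$ (see Evans and Savin, 1981). The saving of more than $4.8$ is over a third of it.
\end{remark}

\section{Concluding remarks}\label{s3}

The two normalizations of Ma {\it et al.} (2023) lead to opposite conclusions. Among competitors, the second moment of $\mathscr D(\gamma)$ can be lowered for all $\gamma$ at once, while that of $\mathscr L(\gamma)$ cannot.

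The discrete-time statements concern limit laws for fixed $\gamma$ and $y_0=0$. They do not cover finite-sample moments or a dominating initial value. We do not claim that $\tilde\rho_n$ is itself admissible. It remains open whether the limiting mean absolute error can be uniformly improved.

\section{Proof of main results}\label{s4}

The lower bounds use the method of Blyth (1951), in the integration by parts form of Brown and Hwang (1982). The constructions require a statistic whose mean moves with $\gamma$ fast enough on the whole line. For the first integral in (\ref{test}) we use mixtures of the functions $e^{-sI}$. For the second we use the average of the path, which is Gaussian and whose square is at most $I$.

We rely on two classical facts (Liptser and Shiryaev, 2001, Chapters 7 and 17). First, the law of $J$ has density $\exp\{\gamma(J^2(1)-1)/2-\gamma^2I/2\}$ with respect to Wiener measure. Second, for $s>0$,
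\begin{equation}\label{Phi}
\Phi(\gamma,s):=\E_\gamma e^{-sI}=e^{-\gamma/2}\Big(\cosh\lambda-\frac\gamma\lambda\sinh\lambda\Big)^{-1/2},\qquad\lambda=\sqrt{\gamma^2+2s}.
\end{equation}
Throughout we put
\[
q(u)=w(u)/u^2,\qquad m(\gamma)=\E_\gamma q(I).
\]
Products and reciprocals of moderate functions are moderate, and so is $F(1/u)$ when $F$ is. The next four lemmas are proved in the Appendix.

\begin{lemma}\label{limit}
Under (i) and (ii), $(Y_n,n(\LAD-\rho_n))\to_d(J,\mathscr D(\gamma))$ for every $\gamma\in\R$, with $\mathscr D(\gamma)$ given by (\ref{D}).
\end{lemma}

\begin{lemma}\label{reduce}
Assume (i) and (ii), and let $T$ be a competitor. Every subsequence has a further subsequence, independent of $\gamma$, with the following property. There are constants $j>0$, $d_0\ge0$ and random variables $S$, $I>0$, $g\in[-\infty,\infty]$ and $Z$ under a probability $\PP_0$, with $Z$ standard normal and independent of $(S,I,g)$, such that for every $\gamma$:
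\begin{itemize}
\item[(1).] ${\rm d}\PP_\gamma=p_\gamma\dd\PP_0$ is a probability, where $p_\gamma=\exp(\gamma S-\gamma^2jI/2)$;
\item[(2).] the $\PP_{n,\gamma}$-law of $(I_n,\,n(\LAD-\rho_n),\,n(T_n-\LAD))$ converges along this subsequence to the $\PP_\gamma$-law of $(I,D_\gamma,g)$, where
\[
D_\gamma=cN_\gamma/I+d_0Z/\sqrt I,\qquad N_\gamma=S-\gamma jI .
\]
\end{itemize}
\end{lemma}

By Lemma \ref{limit}, $(I,D_\gamma)$ has the law of $(I,\mathscr D(\gamma))$, so the double use of $I$ and $\E_\gamma$ is harmless.

\begin{lemma}\label{moments}
All moments of $I$, $1/I$ and $|M|$ are locally bounded in $\gamma$. Moreover:
\begin{itemize}
\item[(1).] if $F$ is moderate, then $\E_\gamma F(I)\le CF(1/(2+|\gamma|))$ for $\gamma\le0$;
\item[(2).] if $k\ge1$, then $\E_\gamma I^k\le Ce^{2k\gamma}$ and $\E_\gamma I^{-k}\le Ce^{-\gamma/2}$ for $\gamma\ge0$;
\item[(3).] $\limsup_{\gamma\to-\infty}\gamma^{-2}\E_\gamma I^{-2}\le4$.
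\end{itemize}
\end{lemma}

\begin{lemma}\label{key}
For $s>0$,
\begin{equation}\label{Psi}
\Psi(\gamma,s):=-\E_\gamma[Me^{-sI}]=\frac s{\lambda^2}\cdot\frac{\lambda\coth\lambda-1}{\lambda\coth\lambda-\gamma}\,\Phi(\gamma,s)>0 .
\end{equation}
Moreover:
\begin{itemize}
\item[(1).] if $\gamma\ge0$ and $s\ge2$, then $\Psi(\gamma,s)\ge\Phi(\gamma,s)/4$;
\item[(2).] if $\gamma\le0$, $\lambda_0=\sqrt{\gamma^2+4}$ and $F\ge0$ is measurable, then
\[
\int_2^\infty F(s)\Psi(\gamma,s)\dd s\ge\Big(1-\frac1{\lambda_0}\Big)\Phi(\gamma,2)\int_0^\infty F\Big(2+\lambda_0u+\frac{u^2}2\Big)\frac u2e^{-u/2}\dd u;
\]
\item[(3).] $\limsup_{\gamma\to-\infty}\int_0^\infty\Psi(\gamma,s)\dd s\le2$.
\end{itemize}
\end{lemma}

For moderate $w$, Lemmas \ref{limit} and \ref{moments} show that $R_w(\LAD,\gamma)=\E_\gamma[w(I)\mathscr D^2(\gamma)]$ is locally bounded. A path correction has risk $\E_\gamma[w(I)(\mathscr D(\gamma)+G(J))^2]$. Write $G(J)=cIh/w(I)$, where $h$ is a functional of $J$. Since $Z$ is independent of $J$, expanding the square gives
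\begin{equation}\label{diff}
R_w(T,\gamma)-R_w(\LAD,\gamma)=c^2\big\{2\E_\gamma[hM]+\E_\gamma[h^2/q(I)]\big\}
\end{equation}
whenever the last expectation is finite. The constructions use this identity. For the lower bounds on risk we need the following inequality.

\begin{proposition}\label{blyth}
Let $w$ be moderate, let $T$ be a competitor, and take $g$ from Lemma \ref{reduce}. Let $\phi$ be Lipschitz with compact support, and let $a\ge0$. Suppose that $R_w(T,\gamma)\le R_w(\LAD,\gamma)-a$ on the support of $\phi$. Then, for $0<\eta\le1$,
\[
a\int\phi^2\dd\gamma+(1-\eta)\int\phi^2\,\E_\gamma[w(I)g^2]\dd\gamma\le\frac{4c^2}\eta\int(\phi')^2m\dd\gamma .
\]
\end{proposition}

\begin{proof}
Write $w$ for $w(I)$. The truncated loss is bounded and continuous, also at $g=\pm\infty$. Hence $\E_\gamma[w(D_\gamma+g)^2]\le R_w(T,\gamma)$. On the support of $\phi$ it follows that $\E_\gamma[wg^2]\le4R_w(\LAD,\gamma)$ is bounded, and that
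\[
a+\E_\gamma[wg^2]\le-2c\,\E_\gamma[wgN_\gamma/I].
\]
Multiply by $\phi^2$ and integrate. Because $N_\gamma p_\gamma=\partial_\gamma p_\gamma$, integration by parts turns the right side into $4c\int\phi\phi'\,\E_\gamma[wg/I]\dd\gamma$. Fubini's theorem applies by the Cauchy--Schwarz inequality, since $m(\gamma)$ and $c^2\E_\gamma[wN_\gamma^2/I^2]\le R_w(\LAD,\gamma)$ are locally bounded. Finally use
\[
4c|\phi\phi'g|\,w/I\le\eta\phi^2wg^2+4c^2\eta^{-1}(\phi')^2q(I).\qedhere
\]
\end{proof}

\subsection{The normalization $n$}

\begin{proof}[\textbf{Proof of Theorem \ref{T1}}]
The estimator $\tilde\rho$ is a path correction with $G(J)=2ce^{-2I}$. Apply (\ref{diff}) with $w\equiv1$ and $h=2e^{-2I}/I=2\int_2^\infty e^{-sI}\dd s$. The gain is $c^2\Delta(\gamma)$, where
\begin{equation}\label{Delta}
\Delta(\gamma)=4\Big\{\int_2^\infty\Psi(\gamma,s)\dd s-\Phi(\gamma,4)\Big\}.
\end{equation}
For $\gamma\ge0$, part (1) of Lemma \ref{key} and the convexity of $\Phi(\gamma,\cdot)$ give
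\[
\int_2^\infty\Psi(\gamma,s)\dd s>\frac14\int_2^6\Phi(\gamma,s)\dd s\ge\Phi(\gamma,4).
\]
For $\gamma\le0$, part (2) with $F\equiv1$, together with $\lambda_0\ge2$, gives
\begin{equation}\label{left}
\int_2^\infty\Psi(\gamma,s)\dd s\ge2\Big(1-\frac1{\lambda_0}\Big)\Phi(\gamma,2)\ge\Phi(\gamma,2)>\Phi(\gamma,4).
\end{equation}
So $\Delta>0$ everywhere.

As $\gamma\to-\infty$ we have $\E_\gamma I\to0$, and hence $\Phi(\gamma,s)\to1$ for fixed $s$. By the first inequality in (\ref{left}) and part (3) of Lemma \ref{key}, the integral in (\ref{Delta}) tends to $2$. Thus $\Delta(\gamma)\to4$.

At $\gamma=0$ that integral equals
\[
\frac12\int_2^\infty\frac{\lambda-\tanh\lambda}{\sqrt{\cosh\lambda}}\dd\lambda
\ge\frac{\int_2^\infty(\lambda-1)e^{-\lambda/2}\dd\lambda}{\sqrt{2(1+e^{-4})}}
=\frac{6/e}{\sqrt{2(1+e^{-4})}}>1.546 .
\]
Also $\Phi(0,4)\le\sqrt2e^{-\sqrt2}<0.344$. Therefore $\Delta(0)>4.8$.
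\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T2}}]
(1). Suppose that the gain is at least $a>0$ for all sufficiently negative $\gamma$. For large $L$ put
\[
\phi(-x)=x^{-1/2}\sin\Big(\frac{\pi\log x}L\Big),\qquad e^L\le x\le e^{2L},
\]
and $\phi=0$ elsewhere. These are the usual near-extremal functions for Hardy's inequality. The substitution $t=\log x$ gives
\[
\int\phi^2\dd\gamma=\frac L2,\qquad\int\gamma^2(\phi')^2\dd\gamma=\frac L2\Big(\frac14+\frac{\pi^2}{L^2}\Big).
\]
Apply Proposition \ref{blyth} with $w\equiv1$ and $\eta=1$. By part (3) of Lemma \ref{moments}, we obtain $a\le4c^2(4+o(1))(1/4+\pi^2/L^2)$ as $L\to\infty$. Hence $a\le4c^2$.

(2). Take any subsequential limit from Lemma \ref{reduce}. The portmanteau theorem gives $\PP_\gamma(|D_\gamma+g|>t)\le\PP_\gamma(|D_\gamma|>t)$ for all $t>0$. So $g$ is finite almost surely and, with $\ell(x)=1-e^{-x^2/2}$,
\begin{equation}\label{ell}
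\E_\gamma\ell(D_\gamma+g)\le\E_\gamma\ell(D_\gamma),\qquad\gamma\in\R .
\end{equation}

Fix $0<\theta\le1/8$. For given $(S,I,g)$, the function $\gamma\mapsto e^{\theta\gamma}p_\gamma$ is proportional to the normal density with mean $(S+\theta)/(jI)$ and variance $1/(jI)$. If $\gamma$ is drawn from this density, independently of $Z$, then $D_\gamma$ is normal with mean $-c\theta/I$ and variance $b/I$, where $b=c^2j+d_0^2$. Put $\beta=(1+b/I)^{-1/2}$. A Gaussian integration and Tonelli's theorem give
\[
\int e^{\theta\gamma}\E_\gamma\ell(D_\gamma+g)\dd\gamma=\int e^{\theta\gamma}\E_\gamma\big[1-\beta+\beta\,\ell\big(\beta(g-c\theta/I)\big)\big]\dd\gamma,
\]
and the same identity holds with $g$ replaced by $0$.

The contribution of $1-\beta\le b/I$ is finite by parts (1) and (2) of Lemma \ref{moments}. We may therefore cancel it after integrating (\ref{ell}) against $e^{\theta\gamma}$. Using $\ell(x)\le x^2/2$ and $\beta\le\sqrt{I/b}$, we get
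\[
\int e^{\theta\gamma}\E_\gamma\big[\beta\,\ell\big(\beta(g-c\theta/I)\big)\big]\dd\gamma\le\frac{c^2\theta^2}{2b^{3/2}}\int e^{\theta\gamma}\E_\gamma I^{-1/2}\dd\gamma .
\]
By the same lemma, $\E_\gamma I^{-1/2}$ is at most $C(2+|\gamma|)^{1/2}$ for $\gamma\le0$ and at most $Ce^{-\gamma/4}$ for $\gamma\ge0$. The right side is thus $O(\theta^{1/2})$ as $\theta\to0$. Fatou's lemma yields $\int\E_\gamma[\beta\ell(\beta g)]\dd\gamma=0$. The measures $\PP_\gamma$ are equivalent, so $g=0$ almost surely under each of them. Since the subsequence was arbitrary, $n(T_n-\LAD)\to_p0$.
\end{proof}

\subsection{Random normalizations}

\begin{proof}[\textbf{Proof of Theorem \ref{T3}, part (1)}]
We first show that
\begin{equation}\label{rec}
\int_{-\infty}^0\frac{{\rm d}\gamma}{m(\gamma)}=\int_0^\infty\frac{{\rm d}\gamma}{m(\gamma)}=\infty .
\end{equation}
Part (1) of Lemma \ref{moments} gives $m(-x)\le C(2+x)^2w(1/(2+x))$ for $x\ge0$. So the first integral is at least $C^{-1}\int_0^{1/2}{\rm d}u/w(u)=\infty$.

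Now let $\gamma\ge0$. If $q$ is eventually nonincreasing, then $q(u)\le C(1+u^{-k})$ for some $k\ge1$, and $m(\gamma)\le C$. If $q$ is eventually nondecreasing, then
\begin{equation}\label{almost}
q(u)\le Cq(v),\qquad1\le u\le v .
\end{equation}
Since $q$ is moderate, this gives $q(u)\le Cq(e^{2\gamma})\{1+u^{-k}+(ue^{-2\gamma})^k\}$ for all $u>0$. Hence $m(\gamma)\le Cq(e^{2\gamma})$ by part (2) of Lemma \ref{moments}, and
\[
\int_0^\infty\frac{{\rm d}\gamma}{q(e^{2\gamma})}=\frac12\int_1^\infty\frac{u\dd u}{w(u)}=\infty .
\]
This proves (\ref{rec}) in both cases.

The function $1/m(\gamma)\le\E_\gamma[1/q(I)]$ is locally bounded. By (\ref{rec}),
\[
\phi_L(\gamma)=\max\Big\{0,\ 1-\frac1L\Big|\int_0^\gamma\frac{{\rm d}t}{m(t)}\Big|\Big\}
\]
is therefore Lipschitz with compact support. It increases to $1$ as $L\to\infty$, and $\int(\phi_L')^2m\dd\gamma=2/L$. Proposition \ref{blyth} with $a=0$ and $\eta=1/2$ gives
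\[
\int\phi_L^2\,\E_\gamma[w(I)g^2]\dd\gamma\le32c^2/L .
\]
Thus $g=0$ almost surely for every subsequential limit, which proves the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T3}, part (2)}]
We construct a functional $h$, continuous at every nonzero continuous path, and a constant $C_0$ such that
\begin{equation}\label{goal}
0<\E_\gamma[h^2/q(I)]\le-C_0\,\E_\gamma[hM]<\infty\qquad\text{for all }\gamma\in\R .
\end{equation}
With $h/C_0$ in place of $h$, the right side of (\ref{diff}) is then at most $-c^2C_0^{-2}\E_\gamma[h^2/q(I)]<0$.

\emph{Case 1: $\int_0^1{\rm d}u/w(u)<\infty$.} Put $V(u)=\int_0^u{\rm d}t/w(t)$. This function is increasing, and a change of variables gives $V(tu)\le Kt^{k+1}V(u)$ for $t\ge1$. So $V$ is moderate, and so is
\[
\nu(s):=\frac{\rm d}{{\rm d}s}\frac1{V(1/s)}=\frac1{q(1/s)V^2(1/s)} .
\]
Take $h=h(I)$, where $h(u)=\int_2^\infty e^{-su}\nu(s)\dd s$. Integration by parts gives
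\begin{equation}\label{hV}
h(u)\le\int_0^\infty\frac{e^{-t}}{V(u/t)}\dd t\le\frac C{V(u)} .
\end{equation}
In particular $h(I)$ has all moments, and $-\E_\gamma[hM]=\int_2^\infty\nu(s)\Psi(\gamma,s)\dd s$.

Let $\gamma=-x\le0$. By (\ref{hV}), $h^2(u)/q(u)\le C\nu(1/u)$. Part (1) of Lemma \ref{moments} then gives $\E_\gamma[h^2/q(I)]\le C\nu(2+x)$. In part (2) of Lemma \ref{key} take $F=\nu$ and keep only $1\le u\le2$. There the argument of $\nu$ lies between $2+x$ and $4(2+x)$. Also $\Phi(\gamma,2)\ge e^{-2\E_\gamma I}\ge e^{-1}$. Hence $-\E_\gamma[hM]\ge\nu(2+x)/C$, which proves (\ref{goal}) for $\gamma\le0$.

Let $\gamma\ge0$. Part (1) of Lemma \ref{key} gives $-\E_\gamma[hM]\ge\E_\gamma h(I)/4$, so it suffices to show that $h\le Cq$. For $u\le1$ we have $V(u)\ge\int_{u/2}^u{\rm d}t/w(t)\ge u/(Cw(u))$, and (\ref{hV}) gives $h(u)\le Cw(u)/u\le Cq(u)$. For $u\ge1$ we have $h(u)\le h(1)e^{-2(u-1)}\le Cq(u)$.

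\emph{Case 2: $\int_1^\infty{\rm d}u/(uq(u))<\infty$.} Here $q$ must be eventually nondecreasing, so (\ref{almost}) holds. Choose $r\ge1$ such that $q(u)\ge u^{r-1}/C$ on $(0,1]$ and $q(u)\le Cu^r$ on $[1,\infty)$. Let $\bar q(z)=q(1)z^r$ for $z\le1$ and $\bar q(z)=q(z)$ for $z\ge1$. Then $\bar q$ is moderate, and
\begin{equation}\label{qbar}
\bar q(z)\le C(1\wedge z)\,q(u),\qquad0<z\le u .
\end{equation}
Define $H(0)=0$ and, for $z>0$,
\[
H(z)=\Big(\int_z^\infty\frac{{\rm d}t}{t\bar q(t)}\Big)^{-1},\qquad F(z)=zH'(z)=\frac{H^2(z)}{\bar q(z)} .
\]
Restricting the integral to $[z,2z]$ shows that $H\le C\bar q$. So $H(z)$ and $F(z)$ are at most $Cz^r$ for all $z$. For $z\le1$ the integral is at most $Cz^{-r}$, so $F(z)\ge z^r/C$ there.

Take $h=-H(X^2)$, where $X=\int_0^1J(t)\dd t$. The variable $X$ is centred normal with variance
\[
\tau^2=\int_0^1a^2(s)\dd s,\qquad a(s)=\int_0^se^{\gamma t}\dd t .
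\]
Proposition A.1, followed by differentiation of $\E H(\tau^2Z^2)$, gives
\begin{equation}\label{c2a}
-\E_\gamma[hM]=(\partial_\gamma\log\tau^2)\,\E_\gamma F(X^2).
\end{equation}
Since $X^2\le I$, inequality (\ref{qbar}) gives
\begin{equation}\label{c2b}
\E_\gamma[h^2/q(I)]\le C\,\E_\gamma[F(X^2)(1\wedge X^2)].
\end{equation}
Note that $\partial_\gamma a(s)=\int_0^ste^{\gamma t}\dd t$.

For $\gamma\ge0$, Chebyshev's integral inequality gives $\partial_\gamma a(s)\ge sa(s)/2$, and then $\partial_\gamma\tau^2\ge\int_0^1sa^2(s)\dd s\ge\tau^2/2$. So (\ref{goal}) follows from (\ref{c2a}) and (\ref{c2b}).

For $\gamma\le0$ we have $a(t)\le t$. Hence $\tau\le1$ and $\partial_\gamma a(s)\ge\int_0^sa(t)a'(t)\dd t=a^2(s)/2$, which gives $\partial_\gamma\tau^2\ge\int_0^1a^3(s)\dd s\ge\tau^3$. The event $|X|\le\tau$ shows that $\E_\gamma F(X^2)\ge\tau^{2r}/C$. Thus (\ref{c2a}) is at least $\tau^{2r+1}/C$, while (\ref{c2b}) is at most $C\tau^{2r+2}$. This proves (\ref{goal}).
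\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T4}}]
The preceding proofs use the LAD estimator only through Lemmas \ref{limit} and \ref{reduce}. Under (i), the event $I_n=0$ has vanishing probability, and off this event $n(\OLS-\rho_n)=\sum_iy_{i-1}\epsilon_i/(n\sigma^2I_n)$. The argument for (\ref{joint}) below, with $\epsilon_i/\sigma$ in place of $\sgn(\epsilon_i)$, gives Lemma \ref{limit} with $c=1$ and $d=0$. Lemma \ref{reduce} for path corrections follows as before.

For normal noise the log-likelihood ratio is exactly $\gamma S_n-\gamma^2I_n/2$, where $S_n=n(\OLS-1)I_n$. The Laplace part of the proof of Lemma \ref{reduce} then applies with $j=1$ and $d_0=0$.

Finally, any estimator based on $J$ can be written as $\hat\gamma+g$. This is the experiment of Lemma \ref{reduce} with $c=j=1$, $d_0=0$ and $D_\gamma=\hat\gamma-\gamma=M/I$. The proofs of Theorems \ref{T1} and \ref{T3} apply to it without a passage to the limit.
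\end{proof}

\section*{Technical appendix and proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[\textbf{Proof of Lemma \ref{limit}}]
We follow Herce (1996) and Ma {\it et al.} (2023), and include the argument because we need joint convergence under (i) and (ii). Put $\alpha=\E|\epsilon_1|/\sigma$ and $A_n=(n\sigma)^{-1}\sum_iy_{i-1}\sgn(\epsilon_i)$. By Donsker's theorem, the normalized partial sums of $(\epsilon_i/\sigma,\sgn(\epsilon_i))$ converge to $(W,\alpha W+\sqrt{1-\alpha^2}\,W^*)$, where $W^*$ is an independent Brownian motion. Summation by parts gives $Y_n\to_dJ$ jointly. The convergence theorem for stochastic integrals with martingale integrators (Hansen, 1992, Theorem 2.1) yields
\begin{equation}\label{joint}
(Y_n,A_n)\to_d\big(J,\ \alpha M+\sqrt{1-\alpha^2}\,\sqrt I\,Z\big).
\end{equation}
Here $Z=I^{-1/2}\int_0^1J\dd W^*$ is standard normal and independent of $W$.

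Let $\xi_i(v)=|\epsilon_i-v|-|\epsilon_i|+v\,\sgn(\epsilon_i)$. The identity of Knight (1998) gives $0\le\xi_i(v)\le2|v|$ and
\[
\E\xi_i(v)=2\int_0^v\!\!\int_0^sf(x)\dd x\dd s=f(0)v^2(1+o(1)),\qquad v\to0 .
\]
Fix $u$ and put $v_i=uy_{i-1}/n$, so that $\max_i|v_i|\to_p0$. The compensator of $\sum_i\xi_i(v_i)$ is $f(0)\sigma^2u^2I_n+o_p(1)$. The predictable variation of the remaining martingale is at most $2\max_i|v_i|$ times the compensator. By Lenglart's inequality,
\begin{equation}\label{quad}
Q_n(u):=\sum_{i=1}^n(|\epsilon_i-v_i|-|\epsilon_i|)=-u\sigma A_n+f(0)\sigma^2u^2I_n+o_p(1).
\end{equation}
The function $Q_n$ is convex and $(A_n,I_n,1/I_n)$ is tight. So (\ref{quad}) holds uniformly on compact sets, and the minimizers satisfy
\begin{equation}\label{bahadur}
n(\LAD-\rho_n)=\frac{A_n}{2f(0)\sigma I_n}+o_p(1);
\end{equation}
see Pollard (1991) and Davis, Knight and Liu (1992). The lemma follows from (\ref{joint}) and (\ref{bahadur}).
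\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{reduce}}]
For a path correction, let $J$ be a Brownian motion under $\PP_0$, and take $S=(J^2(1)-1)/2$, $g=G(J)$, $j=1$ and $d_0=d$. Under $\PP_\gamma$ the process $J$ has the law of Section \ref{s2}, and $N_\gamma=M$ by It\^o's formula. Lemma \ref{limit} and the continuous mapping theorem give the result.

Now let $f(x)=(\sqrt2\sigma)^{-1}e^{-\sqrt2|x|/\sigma}$, so that $\alpha=1/\sqrt2$ and $c=1/2$. Work under $\PP_{n,0}$ and put $S_n=\sqrt2A_n$. By (\ref{quad}) and (\ref{bahadur}),
\begin{gather*}
\log\frac{{\rm d}\PP_{n,\gamma}}{{\rm d}\PP_{n,0}}=-\frac{\sqrt2}\sigma Q_n(\gamma)=\gamma S_n-\gamma^2I_n+o_p(1),\\
n(\LAD-1)=\frac{S_n}{2I_n}+o_p(1).
\end{gather*}
Choose a further subsequence along which $(S_n,I_n,n(T_n-\LAD))$ converges in law in $\R\times(0,\infty)\times[-\infty,\infty]$. Call the limit $(S,I,g)$, and adjoin an independent standard normal variable.

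By (\ref{joint}), $(S,I)$ has the law of $(M+\sqrt IZ,I)$ at $\gamma=0$. Therefore $\E_0e^{\gamma S-\gamma^2I}=\E_0e^{\gamma M-\gamma^2I/2}=1$. Le Cam's first and third lemmas (van der Vaart, 1998, Lemma 6.4 and Theorem 6.6) give convergence under every $\PP_{n,\gamma}$ along the same subsequence, with $j=2$. The limit of $n(\LAD-\rho_n)$ is $S/(2I)-\gamma=cN_\gamma/I$, so $d_0=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{moments}}]
For $k\ge1$, Jensen's inequality gives
\[
\E_\gamma I^k\le\int_0^1\E_\gamma|J(t)|^{2k}\dd t\le C\Big(\int_0^1e^{2\gamma t}\dd t\Big)^k .
\]
This is at most $Ce^{2k\gamma}$ for $\gamma\ge0$ and at most $C(2+|\gamma|)^{-k}$ for $\gamma\le0$. The moments of $M$ are then controlled by the Burkholder--Davis--Gundy inequality.

For negative moments we use $\Gamma(k)\E_\gamma I^{-k}=\int_0^\infty s^{k-1}\Phi(\gamma,s)\dd s$. The bracket in (\ref{Phi}) is at least $(\lambda-\gamma)e^\lambda/(2\lambda)$, so
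\[
\Phi(\gamma,s)\le\Big(\frac{2\lambda}{\lambda-\gamma}\Big)^{1/2}e^{-(\lambda+\gamma)/2}.
\]
For $\gamma\ge0$ we have $2\lambda/(\lambda-\gamma)\le2\lambda^2/s$. Hence $\Phi(\gamma,s)\le Cs^{-1/2}e^{-\sqrt{2s}/4}e^{-\gamma/2}$, which completes part (2).

For $\gamma=-x\le0$, substitute $u=\lambda-x$. Then
\begin{equation}\label{sub}
s=\frac{u(2x+u)}2,\qquad{\rm d}s=(x+u)\dd u,\qquad\Phi(\gamma,s)\le\Big(\frac{2x+2u}{2x+u}\Big)^{1/2}e^{-u/2}.
\end{equation}
The square root is at most $\sqrt2$ and tends to $1$ as $x\to\infty$. Thus $\E_\gamma I^{-k}\le C(2+x)^k$. So $(2+x)I$ has bounded positive and negative moments of every order, which implies part (1). For $k=2$, dominated convergence gives $\limsup x^{-2}\E_\gamma I^{-2}\le\int_0^\infty ue^{-u/2}\dd u=4$.
\end{proof}

\noindent\textbf{Proposition A.1.} {\it If $h$ is a functional of $J$ and $\E_\gamma h^4$ is locally bounded, then $\partial_\gamma\E_\gamma h=\E_\gamma[hM]$.}

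\begin{proof}
Use the notation of the first paragraph of the proof of Lemma \ref{reduce}. Since $\partial_\gamma p_\gamma=N_\gamma p_\gamma$, Fubini's theorem gives $\E_{\gamma_2}h-\E_{\gamma_1}h=\int_{\gamma_1}^{\gamma_2}\E_\gamma[hN_\gamma]\dd\gamma$. It remains to see that the integrand is continuous. By Scheff\'e's lemma, $p_\gamma$ is continuous in $L^1(\PP_0)$, so continuity holds once $hN_\gamma$ is truncated at $\pm B$. The truncation error is at most $\E_\gamma(hM)^2/B$, which tends to zero locally uniformly as $B\to\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{key}}]
Let $U=\cosh\lambda-(\gamma/\lambda)\sinh\lambda$. Differentiating at fixed $s$, with $\partial_\gamma\lambda=\gamma/\lambda$, gives
\[
U+\partial_\gamma U=\frac{2s}{\lambda^2}\Big(\cosh\lambda-\frac{\sinh\lambda}\lambda\Big).
\]
By Proposition A.1, $\Psi=-\partial_\gamma\Phi=\Phi\,(U+\partial_\gamma U)/(2U)$. This is (\ref{Psi}). Positivity holds because $\lambda\coth\lambda>\max(1,\gamma)$.

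(1). Here $\lambda\ge2$ and $\lambda-\gamma\le2s/\lambda$. Put $\delta=\lambda\coth\lambda-\lambda=2\lambda/(e^{2\lambda}-1)$. Then
\[
\frac\Psi\Phi\ge\frac{s(\lambda-1+\delta)}{2s\lambda+\lambda^2\delta},
\]
and the right side is at least $1/4$ precisely when $2s(\lambda-2)+\delta(4s-\lambda^2)\ge0$. This is clear if $\lambda^2\le4s$. Otherwise $\lambda>2\sqrt2$, so $2s(\lambda-2)>3$. At the same time $\delta\lambda^2\le3/2$, because $e^{2\lambda}-1\ge(2\lambda)^3/6$.

(2). Let $\gamma=-x\le0$. The function $t\mapsto(t-1)/(t+x)$ is increasing, $\lambda\le\lambda\coth\lambda\le\lambda+1$, and $2s=(\lambda-x)(\lambda+x)$. Hence
\begin{equation}\label{two}
\frac{\lambda-x}{2\lambda}\Big(1-\frac1\lambda\Big)\le\frac\Psi\Phi\le\frac{\lambda-x}{2\lambda}.
\end{equation}
At fixed $\gamma$ we also have
\[
U-\partial_\lambda U=e^{-\lambda}\Big(1-\frac x\lambda\Big)+\frac{x\sinh\lambda}{\lambda^2}\ge0,
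\]
so $e^{\lambda/2}\Phi$ is nondecreasing in $\lambda$. Substitute $\lambda=\lambda_0+u$ with $u\ge0$. Then $s=2+\lambda_0u+u^2/2$, ${\rm d}s=\lambda\dd u$, $\lambda-x\ge u$ and $\Phi(\gamma,s)\ge\Phi(\gamma,2)e^{-u/2}$. The claim follows from the lower bound in (\ref{two}).

(3). By (\ref{sub}), the upper bound in (\ref{two}) and dominated convergence,
\[
\int_0^\infty\Psi(-x,s)\dd s\le\int_0^\infty\frac u2\Big(\frac{2x+2u}{2x+u}\Big)^{1/2}e^{-u/2}\dd u\to2,\qquad x\to\infty.\qedhere
\]
\end{proof}

\noindent\textbf{Proposition A.2.} {\it Assume (i) and (ii), and let $f$ be differentiable at $0$. Then some estimator $T$, depending on $f$, satisfies $R_w(T,\gamma)<R_w(\LAD,\gamma)$ for all $\gamma\in\R$ and all moderate $w$.}

\begin{proof}
There is $\chi\in C_c^\infty(\R)$ with
\[
\E\chi(\epsilon_1)=\E[\epsilon_1\chi(\epsilon_1)]=\E\chi'(\epsilon_1)=0,\qquad\E[\chi(\epsilon_1)\sgn(\epsilon_1)]\ne0 .
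\]
Otherwise the last linear functional of $\chi$ would be a combination of the first three. This would mean $a_2f'=(a_0+a_1x-\sgn(x))f$ in the sense of distributions, for some constants $a_0,a_1,a_2$. As $f>0$ near zero, $a_2\ne0$. So $f$ would be almost everywhere proportional to $\exp\{(a_0x+a_1x^2/2-|x|)/a_2\}$, which contradicts differentiability at $0$.

Rescale $\chi$ so that $\E(\sgn(\epsilon_1)-\chi(\epsilon_1))^2<1$, and define
\[
T_n=\LAD-\frac{\sum_iy_{i-1}\chi(y_i-y_{i-1})}{2f(0)\sum_iy_{i-1}^2}.
\]
Expand $\chi(\epsilon_i+\gamma y_{i-1}/n)$ about $\epsilon_i$. The martingale $n^{-2}\sum_iy_{i-1}^2\chi'(\epsilon_i)$ has predictable variation $O_p(1/n)$, and $n^{-3}\sum_i|y_{i-1}|^3\to_p0$. Hence (\ref{bahadur}) holds for $T_n$ with $\sgn-\chi$ in place of $\sgn$. This score has mean zero, the same covariance with $\epsilon_1$, and smaller variance. As in (\ref{joint}), the limit is (\ref{D}) with the same $c$ and a smaller $d$. The risk $c^2\E_\gamma[w(I)M^2/I^2]+d^2\E_\gamma[w(I)/I]$ therefore decreases strictly.
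\end{proof}

\end{document}
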